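# The Minimax Regret of Multi-Armed Bandits with Expert Advice Against an Oblivious Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-armed bandits with $K$ arms and $N\ge K$ experts against an oblivious adversary. For every horizon $T\ge K\ln^2(8N/K)$ we show that the minimax regret is of order

$$\sqrt{KT\left(\ln\Big(1+\frac{N}{K\ln K}\Big)+\sqrt{\ln\frac{8N}{K}}\right)},$$

up to a factor $O((\ln\ln\ln K)^{1/4})$. The factor is a constant once $N\ge K\ln K\cdot\exp(\sqrt{\ln\ln K})$. This improves the lower bound of Seldin and Lugosi (2016) and the upper bound of Kale (2014). It also determines for which $K$ and $N$ a conjecture of Chase et al. (2025) holds.

## 1. Introduction

In the bandit problem with expert advice, a forecaster sees which of $K$ arms each of $N$ experts recommends, pulls one arm, and learns only that arm's loss. It aims to do nearly as well as the best expert over $T$ rounds. Auer et al. (2002) introduced the problem and obtained regret $O(\sqrt{KT\ln N})$. Kale (2014) improved this to $O(\sqrt{KT\ln(8N/K)})$.

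Seldin and Lugosi (2016) proved a lower bound of order $\sqrt{KT\ln N/\ln K}$ for an oblivious adversary. Cesa-Bianchi et al. (2024) and Ito (2024) matched Kale's bound for forecasters that must commit to an expert before seeing the advice. Chase et al. (2025) matched it for all forecasters, using an adversary that reacts to the forecaster's actions. They conjectured that an oblivious adversary suffices.

We give upper and lower bounds for the oblivious problem that nearly agree for all $K$ and $N$. The conjecture turns out to hold exactly when $N/K$ is bounded or at least $(\ln K)^{1+\Omega(1)}$. Most of the work goes into the upper bound, which locates this threshold and holds at every horizon.

Several ingredients come from earlier work. Our first lower bound uses a safe arm and a second-moment analysis of a hidden expert, as in Ito (2024) and Chase et al. (2025). The second uses the pinning method of Montanari (2008) and Raghavendra and Tan (2012). The upper bound uses minimax duality and the analysis of posterior sampling (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019; Bubeck and Sellke, 2020). Its geometric elimination resembles that of Even-Dar et al. (2006), its search over scales is Levin's work investment strategy (see Goldreich, 2017), and its grouping of experts resembles byte-pair encoding (Gage, 1994).

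## 2. Problem Setting

Before play, the adversary fixes the *data*: advice $e_{h,t}\in[K]$ and losses $x_t^a\in\{0,1\}$. We work with the rewards $r_t(a)=1-x_t^a$. In round $t$ the forecaster sees $(e_{h,t})_{h\in[N]}$, pulls an arm $A_t$, and observes $r_t(A_t)$. The minimax regret is

$$R(K,N,T)=\inf_A\sup_{x,e}\left(\max_h\sum_{t=1}^T r_t(e_{h,t})-\mathbb E\sum_{t=1}^T r_t(A_t)\right),$$

where the infimum is over randomized forecasters. Throughout, $N\ge K\ge2$ and

$$n=N/K,\qquad \ell=\ln(8n),\qquad \Delta=\ln(1+n/\ln K).$$

The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## 3. Main Result

**Theorem 1** *For all $T\ge K\ell^2$,*

$$c\sqrt{KT\big(\Delta+\sqrt{\ell/\ln\ell}\big)}\;\le\;R(K,N,T)\;\le\;C\sqrt{KT\big(\Delta+\sqrt\ell\big)}.$$

*The upper bound holds for all $T\ge1$.*

Since $\ell\le\Delta+\ln(8\ln K)$, the bounds have the same order when $\Delta\ge c\sqrt{\ln(8\ln K)}$. Otherwise their ratio is $O((\ln\ln\ln K)^{1/4})$. The order is $\sqrt{KT\ell}$ if and only if $n=O(1)$ or $n\ge(\ln K)^{1+\Omega(1)}$.

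## 4. Proof of the Main Result

We use the following known results.

**Theorem 2**

(a) (Auer et al., 2002) *If $T\ge K$, then $R(K,N,T)\ge c\sqrt{KT}$.*

(b) (Seldin and Lugosi, 2016) *If $T/M$ is an integer exceeding $K/(4\ln(4/3))$, then $R(K,K^M,T)\ge c\sqrt{KTM}$.*

(c) (Kale, 2014) *$R(K,N,T)\le C\sqrt{KT\ell}$.*

(d) (Zinkevich, 2003) *Projected gradient ascent $z_t\in[0,1]$ with step $\gamma$ satisfies $\sum_tz_tg_t\ge\sum_{t\in I}g_t-C/\gamma-\gamma\sum_tg_t^2$ for every interval $I$.*

(e) (Witsenhausen, 1975) *For independent pairs $(\xi_z,\xi'_z)$, the maximal correlation of $(\xi_z)_z$ and $(\xi_z')_z$ is the largest maximal correlation of a pair.*

(f) (Hypercontractivity; O'Donnell, 2014, Chapter 10) *Let $\xi_z$ be independent and finite-valued, with smallest atom probabilities $\pi_z$. Let $X$ be a sum of terms, each depending on a set $Z$ of variables with $\prod_{z\in Z}(9/\pi_z)\le\Gamma$. Then $\mathbb EX^4\le\Gamma(\mathbb EX^2)^2$.*

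Part (f) is the $(2,4)$ inequality with noise rate $(\pi_z/9)^{1/4}$ in coordinate $z$.

### 4.1 The lower bound

Reserve one *safe* arm and one expert who always recommends it. The other $K'=K-1$ arms are *risky*. Rewards are independent Bernoulli variables given their means.

**The term $\Delta$.** By Theorem 2(a,b), we may assume that $K\ge3$ and that $b=\sqrt{n/\ln K}$ is large. The other $N'=N-1$ experts recommend independent uniform risky arms. Put

$$\epsilon^2=\frac{K'\ln b}{32T},\qquad u_{h,t}(a)=\mathbf 1\{e_{h,t}=a\}-\frac1{K'}.$$

The safe arm has mean $1/2+\epsilon/4$. A risky arm $a$ has mean $1/2$ under $P_0$ and mean $1/2+\epsilon u_{h,t}(a)$ under $P_h$.

Work under $P_0$. Let $Z_h$ be the likelihood ratio process of $P_h$, stopped when it exceeds $b$, and let $Q=\sum_hZ_h^2$. Until it stops, a risky pull multiplies $Z_h$ by $1\pm2\epsilon u_{h,t}(A_t)$. Bernstein's inequality for the fresh advice gives, with sums over unstopped experts,

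$$\mathbb E\max_a\sum_{h:e_{h,t}=a}Z_h^2\le \frac{2\mathbb EQ}{K'}+b^2\ln K,$$

$$\mathbb E\max_a\Big(\sum_hZ_hu_{h,t}(a)\Big)^2\le C\ln K\Big(\frac{\mathbb EQ}{K'}+b^2\ln K\Big).$$

Here $b^2\ln K\le N'/K'\le\mathbb EQ/K'$. So $\mathbb EQ$ grows by a factor at most $1+16\epsilon^2/K'$ per round, and stays below $N'\sqrt b$. Consequently the stopped experts contribute at most $N'/\sqrt b$ to $\mathbb E\sum_hZ_h$, and

$$\operatorname{Var}\sum_hZ_h\le CN'\sqrt b\,\ln b\,\ln K\le CN'^2/b.$$

Thus every event $\mathcal E$ satisfies $\frac1{N'}\sum_hP_h(\mathcal E)\ge P_0(\mathcal E)-C/\sqrt b$.

Let $\mathcal E$ be the event that at least half the pulls are safe. Either $P_0(\mathcal E)\le1/2$, or $P_h(\mathcal E)\ge1/4$ for some $h$. In both cases the regret is at least $\epsilon T/32\ge c\sqrt{KT\Delta}$.

**The second term.** If $n\ge\ln^2K$, then $\Delta\ge c\ell$ and we are done. Otherwise let $\nu=\lfloor\min\{n,\sqrt{\ln K}\}\rfloor$. By Theorem 2(a) we may assume $\nu$ is large, and then $\ln\nu\ge c\ell$. With constants $c_2\ll c_1\ll1$, put

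$$\omega=\ln\ln\nu,\quad R_0=\sqrt{KT}\Big(\frac{\ln\nu}{\omega}\Big)^{1/4},\quad \sigma=\frac{c_1K\ln\nu}{R_0},\quad\epsilon=\frac{c_2R_0}T.$$

The assumption on $T$ gives $\sigma,\epsilon\le1/4$.

In each round, split $K'\nu$ experts uniformly at random into blocks of size $\nu$, one per risky arm. Any other experts recommend the safe arm. Each of the $K'\nu$ experts is a *decoy* ($Z_h=1$) independently with probability $1/\nu$. Under $P_0$, a risky arm without a decoy has mean $1/2-\sigma$, and all other arms have mean $1/2$. Let $N_0$ count pulls of blocks without a decoy. We may assume $\sigma\mathbb EN_0\le R_0$, since otherwise the regret exceeds $R_0$.

For the analysis only, set $\alpha=10^{-3}$, draw $u$ uniformly from $[0,\alpha]$, and reveal $u$ and each $Z_h$ with probability $u$. Call this information the *pins*. An expert is *exposed* once its posterior probability of being a decoy, given the history and pins, has exceeded $\nu^{-1/2}$.

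*Few decoys are exposed.* By Ville's inequality, $h$ is exposed with probability at most $\nu^{-1/2}$. Let $\gamma$ be the average over $h$ of $P_0(h\text{ is exposed}\mid Z_h=1)$. Data processing and independence of the $Z_h$ give

$$K'\big(\tfrac\gamma2\ln\nu-\ln2\big)\le I(Z;\text{history, pins})\le2\alpha K'\ln\nu+C\sigma^2\mathbb EN_0.$$

The last step compares the rewards with fair coins. Hence $\gamma\le1/100$.

*Unexposed decoys are rarely isolated.* Let $N_1$ count pulls of blocks that contain exactly one decoy, this decoy being unexposed. Fix the history before a round. Every set $Y$ of at most $\nu$ experts satisfies

$$\sum_hI(Z_Y;Z_h\mid\text{pins})\le\nu/\alpha,$$

because for fixed $u$ the sum is at most $-\frac{d}{du}H(Z_Y\mid\text{pins})$.

In an ordered block, call $h$ *tied* if this mutual information exceeds $K^{-0.1}$ when $Y$ is the set of its predecessors. A given ordering has two tied members with probability at most $K^{-1.8+o(1)}$. Since $\nu!=K^{o(1)}$, except with probability $K^{-0.8+o(1)}$ no ordering of any block has two. By Pinsker's inequality, the expected total variation cost of making the untied members independent of their predecessors, summed over all orderings of the pulled block, is at most $K^{-0.05+o(1)}$.

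Now order the exposed members first. An unexposed tied member is a decoy with probability at most $\nu^{-1/2}$. So, up to expected total variation $O(\nu^{-1/2})$, the unexposed indicators are independent of each other and of the exposed ones.

Under such a law, let $m$ be the sum of their means, and let $p_0\le e^{-m}$ be the probability that the block has no decoy. The pull counts towards $N_1$ with probability at most $2mp_0\le2\omega p_0+2\omega e^{-\omega}$. Therefore

$$\mathbb EN_1\le2\omega\,\mathbb EN_0+CT\omega/\ln\nu,\qquad \epsilon^2\mathbb EN_1\le Cc_2^2K/c_1.$$

*The alternative.* Under $P_h$, condition on $Z_h=1$ and add $\epsilon$ to the mean of $h$'s arm whenever $h$ is its only decoy. Compare $P_0(\cdot\mid Z_h=1)$ with $P_h$, given $Z$ and the pins, until $h$ is exposed. Averaged over $h$, the relative entropy is at most $C\epsilon^2\mathbb EN_1/K'$, which is small.

Also, $\gamma\le1/100$, and given $Z_h=1$ the expected contribution of $h$ to $N_1$ averages at most $T/K'$. So for some $h$, the expected number of pulls receiving the bonus under $P_h$ is at most $T/10$. Expert $h$ receives it with probability at least $1/e$ in each round. The regret is at least $\epsilon T/4=c_2R_0/4$, which completes the lower bound.

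### 4.2 A forecaster that cheap exploration cannot improve

Suppose the upper bound fails with a large constant $C_*$. Take the least $T$ for which

$$R:=R(K,N,T)>C_*\sqrt{KT(\Delta+\sqrt\ell)}.$$

Then $T\ge K$, and $R(K,N,T')\le R\sqrt{T'/T}$ for $T'\le T$. By Theorem 2(c), $n\le\ln^2K$ and $C_*^2\le C\ln\ln K$, so $K$ is large. By the minimax theorem, fix a prior on the data under which every forecaster has expected regret at least $R$. Let $h^*$ be the best expert.

We will build a forecaster that no cheap exploration can improve, and then improve it by cheaply placing $h^*$ on a short list.

In each round, after all computations, draw an independent uniform *ticket* from $[0,1]$. A *module* owns an interval of tickets, whose length is its *rate*. If it owns the ticket, it pulls an arm and sees the reward. It may use private coins and the information of earlier modules. Of a ticket it learns only which of these modules, if any, owned it. A *procedure* is a finite sequence of modules with disjoint intervals. A *base* is a procedure together with default arms $b_t$, which are pulled when nobody owns the ticket and whose rewards are then ignored.

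Given a base, put $y_t(a)=r_t(a)-r_t(b_t)$. A module *probes* $a$ by pulling $a$ or $b_t$ with equal probability. This gives an unbiased estimate of $y_t(a)$ in $[-2,2]$. An idle module pulls $b_t$. The *cost* of an added module is its rate times $R$, plus the positive part of the expected reward it loses relative to $b_t$. Costs of modules are added.

A base is *stable* if, for every added procedure of cost $\kappa\le cR$, all sub-probability vectors $\pi_t$ that it computes satisfy

$$\mathbb E\sum_t\pi_t\cdot y_t\le C_0(\kappa+1).\tag{1}$$

Here $C_0$ is universal.

**Lemma 3** *There is a stable base of rate at most $1/4$ with $\mathbb E\sum_ty_t(e_{h^*,t})\ge3R/4$.*

**Proof** For a base of rate $\rho\le1/2$, let $Y=\mathbb E\sum_ty_t(e_{h^*,t})$, and let $X$ be the expected regret in rounds owned by its modules. Then $X+(1-\rho)Y\ge R$. Choose a base within $1$ of minimizing $Y+400(\rho R+X_+)$.

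One candidate has rate $1/400$. It feeds its rounds to a minimax forecaster for horizon $\lceil T/200\rceil$, whose proposals are also the defaults. It has $X\le R/10$ and $Y=400X$, so the chosen base has objective at most $82R$.

If $Y<0$, the objective would exceed $400R$. Hence $\rho\le1/4$, $X\le R/4$, and $3R/4\le Y\le82R$. Adding a procedure of cost $\kappa$ raises $\rho R+X_+$ by at most $83\kappa$. Using $\pi_t$ as the default lowers $Y$ by the left side of (1). Near-minimality gives (1). ■

**Lemma 4** *Add a procedure of cost $\kappa\le cR$ to a stable base, and let $\Lambda\ge2C_0$. Some extension of cost $O((\kappa+1)/\Lambda)$ computes arms $b'_t$ with $\mathbb E\sum_ty_t(b_t')\ge-1$. No further extension of cost $\kappa'\le cR$ computes arms that improve on $b'_t$ by more than $\Lambda\kappa'+1$.*

**Proof** Among extensions within the range of (1), come within $1$ of maximizing $\mathbb E\sum_ty_t(b'_t)-\Lambda\cdot\text{cost}$. The empty extension has value $0$, so (1) bounds the cost. The rest is near-maximality. ■

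**Lemma 5** *Let a procedure of cost $\kappa\le cR$ declare some experts active in each round, and let the expected number of arms they recommend be at most $m\le K$. Let $\theta\in\{0,\dots,T\}$ be any function of the data and the procedure's run. Put*

$$I=\sqrt{P(\theta>0)^{1/2}\,mT\ln(e^2N/m)/\beta}+\sqrt{T\ln N}.$$

*If $\beta(R+I)\le cR$, then*

$$\mathbb E\sum_{t\le\theta}\mathbf 1\{h^*\text{ active}\}\,y_t(e_{h^*,t})\le C(\kappa+\beta R+I).$$

**Proof** Call a round *free* if neither the base nor the procedure owns its ticket. Add a module of rate $\beta$. Let $p_h$ be its posterior probability of $\{h^*=h,\ \theta\ge t\}$, given also that round $t$ is free. It probes $a$ with probability $P_t(a)=\sum p_h$, the sum being over active experts recommending $a$. Let $u_h$ be the change in the posterior mean of $y_t(e_{h,t})$ caused by conditioning on that event.

Set $1-\alpha=1/\ln(e^2N/m)$. A likelihood ratio $Z$ satisfies

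$$1-\mathbb EZ^\alpha\ge(1-\alpha)\,\mathbb E(\sqrt Z-1)^2,$$

because $Z^\alpha\le(2\alpha-1)Z+(2-2\alpha)\sqrt Z$. So on a free round the supermartingale $\sum_hp_h^\alpha/(1-\alpha)$ decreases in expectation by at least $c\beta\sum_hP_t(e_{h,t})p_h^\alpha u_h^2$, summed over active $h$. It starts below $P(\theta>0)^\alpha N^{1-\alpha}/(1-\alpha)$. Moreover,

$$\mathbb E\sum_{h\text{ active}}p_h^{2-\alpha}/P_t(e_{h,t})\le m^\alpha.\tag{2}$$

By Cauchy–Schwarz, the expected total of $\sum_hp_hu_h$ over free rounds is $O(I)$. By Azuma's inequality, restricting to free rounds and rescaling changes the experts' partial sums by $O(\sqrt{T\ln N})$ in expected maximum.

The left side of the lemma is therefore at most $\mathbb E\sum_tP_t\cdot y_t+CI$. If it is nonnegative, the module costs $O(\beta(R+I))$, and (1) finishes the proof. ■

### 4.3 Preparing the experts

Let $k=\lceil\ln K/(\ln\ln K)^3\rceil$. Choose integers

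$$k\ll B_0\ll d\ll G\ll B\ll p\ll1/\zeta\ll1/\eta,$$

each within a factor two of a sufficiently large fixed power of its predecessor, with $p$ prime. Put $J=\lceil B^{1.1}\rceil$ and $S=C_1R\sqrt\ell$, for a large universal $C_1$. Then

$$k^{O(k\ln k)}=K^{o(1)},\qquad KTS/R^2\le C_1R/C_*^2.\tag{3}$$

**Lemma 6** *There are a stable base and a procedure of cost $O(\zeta S)$ that compute sets of* awake *experts and numbers $q_t(a)\in[1/(K\sqrt T),1/K]$ with the following properties. Write $Q_h(t)$ for the sum of $y_s(e_{h,s})$ over rounds $s\le t$ in which $h$ is awake, and let $Q_h^*=\max_t|Q_h(t)|$.*

1. *At most $k$ awake experts recommend any one arm.*
2. *The sum of $1/(KTq_t(e_{h,t}))$ over the awake rounds of $h$ is at most $k$. For $h^*$ its expectation is at most $2$.*
3. *$\mathbb E(Q_h^*)^2\le CR^2/\zeta^2$ for each $h$, and $\mathbb E\,Q_{h^*}(T)_+\ge R/2$.*
4. *All vectors $0\le q'_t\le q_t$ computed by the procedure satisfy $-\mathbb E\sum_tq_t'\cdot y_t\le S/2$.*

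**Proof** Start from Lemma 3, and call a quantity *small* if it is $O(R/\sqrt{C_*})$.

Run the module of Lemma 5 with $\theta=T$, $\beta=1/C_*$ and $m=\min\{N,Kk/\ln k\}$. *Enlist* $h$ once $p_h\ge1/m$. Until then, make $h$ active whenever the posterior mean of $y_t(e_{h,t})$ given $h^*=h$ is nonnegative. The proof of Lemma 5 applies with $Km^{\alpha-1}$ on the right of (2). Since $\ln(e^2N/m)=O(\Delta+\sqrt\ell)$, both the cost and the expected gain of $h^*$ before enlistment are small.

By Ville's inequality, at most $m$ experts are enlisted in expectation. So the expected number of arms with more than $k$ enlisted experts is at most $K/\ln k$. By Lemma 5, the expected gain of $h^*$ on those arms is small. Call an enlisted expert on any other arm *eligible*.

Run a second such module with all experts active and $\beta=KT/R^2$. Its cost is small by (3), and $-\mathbb E\sum_tP_t\cdot y_t\le CR\sqrt\ell$. Let $q_t$ be $P_t$ clipped to the stated range. Since $P_t$ is the posterior law of $e_{h^*,t}$, we have $\mathbb E[1/q_t(e_{h^*,t})]\le2K$.

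Apply Lemma 4 with $\Lambda=2C_0$, and take everything so far, with defaults $b'_t$, as the new base. It is stable with a larger constant, which we again call $C_0$. The eligible gain of $h^*$ falls by a small amount: apply Lemma 5 with $m=1$, replacing the advice of eligible experts by $b'_t$. From now on $y$ refers to the new base. Property 4 follows from (1) applied to $(P_t-q_t')_+$, since the lower clipping contributes at most $\sqrt T$.

Finally, probe according to $q_t$ at rate $\zeta$, and estimate each expert's eligible gain by importance weighting. *Retire* an expert when its sum in property 2 would exceed $k$, or once its estimate exceeds $R/\zeta$ in absolute value. An expert is awake if it is eligible and not retired. The maximal estimation error has second moment $O(kKT/\zeta)$, which bounds $Q_h^*$.

Let $\mathcal E$ be the event that $h^*$ retires and has positive total eligible gain. The first retirement rule applies with probability at most $2/k$. Under the second, on $\mathcal E$, one of three quantities exceeds $R/(2\zeta)$: the estimation error, the gain before retirement, or the gain after it. Chebyshev's inequality and Lemma 5 bound the probability of this by $O(k\zeta)$. Thus $P(\mathcal E)\le3/k$. Lemma 5 with $\theta=T\mathbf 1_{\mathcal E}$ shows that the gain lost is small. ■

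### 4.4 Tests and prices

A *test* of expert $h$ is a sequence of weights $w_t\ge0$, computed before ticket $t$, that vanishes unless $h$ is awake. Given *prices* $\lambda_t\in[0,1]$, also computed before the ticket, define

$$\operatorname{gain}(I)=\sum_{t\in I}w_t\big(y_t(e_{h,t})-\lambda_t\big),\quad \Phi=\max_I\operatorname{gain}(I),\quad \operatorname{len}=\sum_t\frac{w_t}{KTq_t(e_{h,t})}.$$

The maximum is over intervals, including the empty one. We call $\operatorname{len}$ the *length*.

By (3), the construction below uses $K^{o(1)}$ modules, $K^{o(1)}$ tests per expert, and total weight $K^{o(1)}$ per arm and round. We index tests by an expert and a serial number. Probabilities of order $K^{-\Omega(1)}$, counts of order $K^{1-\Omega(1)}$, and costs of order $K^{-\Omega(1)}R$ are called *negligible*.

**Lemma 7** *A procedure of cost $\kappa\le cR$ can be extended at negligible cost to compute prices with $\mathbb E\sum_t\lambda_t\le C(\kappa+K^{-1/8}R)$. The prices are* sound*: every test with weights in $[0,1]$, computed from the extended procedure and fresh coins, has $\mathbb E\Phi\le K^{-0.1}R$.*

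**Proof** Apply Lemma 4 with $\Lambda=K^{1/8}$, and probe $b'_t$ at rate $\beta=K^{-1/3}$. Let $\bar y_t$ be the resulting posterior mean of $y_t(b_t')$, and put $\lambda_t=(\bar y_t)_+$. The importance-weighted estimate of $y_t(b_t')$ differs from each of $y_t(b'_t)$ and $\bar y_t$ by martingale differences. By Doob's inequality, replacing one by the other changes a test's interval gains by $O(\sqrt{T/\beta})$ in expected maximum.

Given a test of $h$, probe $h$'s arm at rate $\beta$ while $h$ is awake. By Lemma 6 this costs at most $\beta K^{o(1)}R$. Feed the estimates of $w_t(y_t(e_{h,t})-y_t(b'_t))$ to Theorem 2(d), and follow $h$ instead of $b_t'$ with probability $z_tw_t$. This improves on $b'_t$ by at least $\mathbb E\Phi-C\sqrt{T/\beta}$. Lemma 4 bounds the improvement by $K^{-5/24+o(1)}R$. ■

A *family* assigns weights $W_t(a)$ to arms recommended by awake experts. Its *loss* is

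$$-\mathbb E\sum_{t,a}W_t(a)q_t(a)\big(y_t(a)-\lambda_t\big).$$

Under sound prices, lowering weights increases the loss negligibly. Indeed, assign each arm to its first awake expert and apply soundness to the removed weights times $Kq_t$.

Given a nominal *load* $\rho$, the *stretch* of round $t$ is $\tau_t=\max\{1,\sum_aW_t(a)/(\rho K)\}$. The *stretched length* of a test has its $t$th term multiplied by $\tau_t$.

**Lemma 8** *Suppose a family has loss $O(\rho S)$, and either $\tau_t\equiv1$ or the prices are sound for it. Let $\rho$, $L$ and $\vartheta/R$ be $K^{\pm o(1)}$. At cost*

$$O\big(\rho S\,KTL\vartheta^{-2}\ln(1/\delta)\big)$$

*one can* watch at level $\vartheta$ *all tests dominated by the family, each until its stretched length exceeds $L$. Conditionally on the data, all tickets and the tests, each test satisfies the following with probability at least $1-\delta$. It* fires *by the time its $\Phi$ reaches $\vartheta$, and not before its $\Phi$ reaches $\vartheta/5$.*

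*This guarantee holds outside an* atypical *event, whose probability over the whole construction is at most $K^{-10}$. The same holds with the sign of the gains reversed.*

**Proof** Use $O(\ln(1/\delta))$ modules of rate $\beta=C\rho KTL/\vartheta^2$, each probing $a$ with probability $W_t(a)q_t(a)/(\rho\tau_t)$. This has the stated cost.

Call the tickets typical if two conditions hold for every test and module. First, all partial sums of $w_ty_t(e_{h,t})$ are within $\vartheta/10$ of $1/\beta$ times their restrictions to the module's rounds. Second, those rounds carry stretched length at most $2\beta L$. We have $\vartheta\ge K^{-o(1)}\sqrt{KT}$, and one round carries length at most $K^{o(1)}/\sqrt T$. So the Azuma and Chernoff inequalities bound the atypical event.

Given typical tickets, the modules are independent. By Kolmogorov's inequality, each estimates all partial gains within $\vartheta/5$ with probability at least $9/10$. Take medians, and fire when the estimate rises by $3\vartheta/5$ over an interval. ■

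Unless stated otherwise, we watch with failure probability $K^{-10}$.

### 4.5 Systems and segments

We will construct a tree of increasingly small search problems. A *system* of load $\rho$ and threshold $D$ consists of the following.

- It has prices, sound for the procedure producing it, with $\mathbb E\sum_t\lambda_t\le\sqrt\zeta R$.
- It creates *tokens*, at most $\rho k^4K$ in expectation. A token has at most $k$ experts as *owners* and at most $4J$ *tracks*.
- In each round it issues *items*. An item has an arm, a weight, and a set of tracks. These tracks have disjoint owner sets, consisting of awake experts recommending that arm.
- The items containing a track form a test of length at most $1/J$.
- All items together form a family of weight at most $\rho K$ per round and loss at most $\rho S$.

Items may be split by dividing their weights. A token is *ripe* at time $t$ if the values $\Phi$ of its tracks, up to time $t$, sum to at least $D$.

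The root has load $1$ and threshold $R/100$, with prices from Lemma 7. It issues weight $1$ on each arm recommended by an awake expert. Each expert's awake rounds are cut into consecutive tracks of length $1/J$, grouped $4J$ to a token. Lemma 6 gives the required properties.

Fix a system and discard its items without tracks, which increases its loss negligibly. We first group tracks that often occur together.

**Lemma 9** *The tracks of each item can be partitioned online, with each part assigned to a* segment*. A segment $z$ always has the same tracks, and it has a size $\mu(z)\le1$, known at its creation. Moreover:*

1. *The length of the items using $z$ is at most $\mu(z)$.*
2. *The segments meeting one token have total size at most $12$.*
3. *For $j\ge1$, the items using distinct segments $z_0,\dots,z_j$ have total length at most $\eta^j\prod_i\mu(z_i)$.*
4. *The product of the sizes in one item is at least $k^{-O(k)}$.*

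**Proof** Give a set $Z$ of tracks size $\mu(Z)=J^{-|Z|}(\eta/k^2)^{|Z|-1}$. For $j\ge1$, call disjoint sets $Z_0,\dots,Z_j$ *saturated* once the items having all of them as final parts have length

$$\eta^j\prod_i\mu(Z_i)=k^{2j}\mu\Big(\bigcup_iZ_i\Big).$$

Start each item with singletons, and merge saturated collections until none remains. Split an item when a collection becomes saturated during it. Cut the occurrences of each final part $Z$ into consecutive segments of length $\mu(Z)$, the last possibly shorter. This gives properties 1, 3 and 4.

For a fixed track, an item counts towards at most $k^j$ collections of $j+1$ parts containing it. So the merged sets containing it have total size at most $J^{-1}\sum_{j\ge1}k^{-j}\le1/J$. Complete segments contribute at most $1/J$, and so does the last singleton segment. Summing over $4J$ tracks gives property 2. ■

The owners of a segment are those of its tracks. There are at most $k$.

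A *label* is an element of $[k]\times\mathbb F_p\times[G]\times[d]$, so there are $L_0=kpGd$ labels. Independently of other segments, give $z$ each label with probability $\zeta\mu(z)/L_0$, and otherwise none. The first coordinate is the *position*. Segments agreeing in the first two, three or four coordinates form a *bundle*, *pack* or *group*, respectively.

For $(a,j)\in\mathbb F_p\times[J]$, the bundles $(i,a+ij)$, $i\in[k]$, form a *team*. Each bundle lies in $J$ teams, and two teams share at most one bundle.

Define two kinds of families.

- For a group, keep an item on the event $\mathcal E$ that all its segments are in the group, and multiply its weight by $\zeta/(L_0P(\mathcal E))$.
- For a team, keep it on the event $\mathcal E$ that its segments lie in distinct bundles of the team, and multiply its weight by $\zeta/(pP(\mathcal E))$.

The items containing a labelled segment $z$, in the family of its group or one of its teams, form a test that we call a *trial* of $z$. Given the label of $z$, the mean weights of a trial are the original weights divided by $\mu(z)$.

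Suppose two items containing $z$ share a set $Z$ of other segments. Their trial weights are independent if $Z$ is empty. In general, conditioning on the labels in $Z$ shows that the mean of their product is at most the product of their means times $\prod_{z'\in Z}L_0/(\zeta\mu(z'))$. By Lemma 9, a trial therefore satisfies

$$\mathbb E\operatorname{len}\le1,\qquad\operatorname{Var}\operatorname{len}\le(1+\eta L_0/\zeta)^k-1\le\sqrt\eta.\tag{4}$$

Fix a power of two $\Gamma=k^{O(k)}$ exceeding $B_0$, every $1/\mu(z)$ and every possible trial length, and large enough that Theorem 2(f) applies to trial gains.

Items on different arms use different segments. So in every family generated from labels below, the total weight of a round has variance at most $K^{1+o(1)}$. We take the nominal load to be twice the bound on the mean load. The expected stretch is then at most $1+K^{-1/2+o(1)}$. Thus stretching adds $K^{-\Omega(1)}$ to a trial's length, except with negligible probability.

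### 4.6 Constructing the children

To *list* a segment means to put its owners on the list. Perform Steps A and B twice, independently.

**Step A.** Take each integer $s$ with $B_0/2\le2^s\le\Gamma^9$, each kind of trial, and each segment $z$. Make $\lceil2^{1.2s}\rceil$ independent attempts, each drawing a fresh trial of $z$ with probability $\mu(z)$. Watch these trials at level $2^sD$ and length $2^{0.6(s+1)}+1$, using their sum as the family. List $z$ if one of its trials fires.

**Step B.** For each $s\ge0$ with $2^s\le200B_0$, put $\delta=\delta_04^{-s}$, where $\delta_0$ is a small constant. Run $\lceil10\cdot2^{1.2s}/\zeta\rceil$ independent *copies* of the following construction, each with fresh labels.

*Flags.* A *run* on a group watches its trials at level $2^sD/200$, length $3$, and failure probability $\delta/10$. Perform run $0$ on every group. In each pack, choose one group uniformly and perform runs $1,\dots,d$ on it as well. Assign the pack's $2d$ sets of ticket intervals to these runs by a uniform permutation.

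Let $H_z^j(t)$ indicate that $z$ fired in run $j$ before round $t$. Define

$$v_z=d\,\mathbf 1\{z\text{'s group is chosen}\}\Big(1-\frac1{d\delta}\sum_{j=1}^dH_z^j\Big),$$

$$f_z=\frac{H^0_z}{\delta}+(v_z)_+,\qquad \chi_z=(v_z)_-,\qquad f'_z=f_z-\chi_z.$$

The last three quantities are bounded in absolute value by $F=2d/\delta$. Given the data, tickets, parent system and labels, different packs are independent, and all runs on a group have the same law. Hence, under this conditioning,

$$\mathbb Ef_z'(t)=1.\tag{5}$$

This identity is the point of the construction. Flagged segments receive much more weight, and a few repeatedly measured segments cancel the resulting bias.

*Reweighting.* Let $U^0$ be the union of the team families, with each item tagged by its team. Put $\bar W=J\zeta\rho K$ and $\lambda^0=\lambda$. Obtain $V^i$ from $U^i$ by deleting every round in which the total weight exceeds $2\bar W$, or the cumulative price $\lambda^i$ exceeds $K^{0.01}R$.

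For $i=1,\dots,k$, obtain $U^i$ from $V^{i-1}$ by multiplying each item's weight by $f_z$, where $z$ is its segment at position $i$, if any. Apply Lemma 7 to the procedure consisting of the system, the labels, the earlier prices and the runs at positions at most $i$. Let $\lambda^i$ be the maximum of the resulting prices and $\lambda^{i-1}$. Gains and losses continue to refer to $\lambda$.

At each stage, the *team test* of $z$ in a team consists of that team's items containing $z$. In it, the factor $f_z$, if already applied, is replaced by $H_z^0$.

*The child.* It has threshold $D/1000$, load $13\delta\zeta\rho$, prices $\lambda^k$, and weights $\delta V^k/J$. Its tokens are the segments flagged in run $0$. Split its items by expanding each factor $f_z$ into its two terms, and let $z$ belong to the parts using $H_z^0/\delta$.

Thus $z$ carries its $J$ final team tests, divided by $J$. Cut these into tracks of length at most $1/J$, and stop when their total length would exceed $3$. This gives at most $4J$ tracks.

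*Listing rules.* List a labelled segment $z$ as soon as any of the following occurs.

1. A team test has length above $B^{0.7}$, or the final team tests have average length above $3$.
2. At some stage, the deleted part or the *excess part* of a team test has stretched length above $B^{-2}$. The excess part is obtained by using $\chi$ in place of the factor $f$ of another segment applied at that stage.
3. A deleted part fires at level $D/k^2$, or an excess part does so with reversed sign.
4. A *component* fires at level $BD$. For a position $i$ other than that of $z$, the components of a team test in $V^{i-1}$ are as follows. One consists of its items with no segment at position $i$. For each group at position $i$ and each run $j$ on it, two more consist of its items having a segment $z'$ in that group, multiplied by $H^j_{z'}$ and by $1-H_{z'}^j$, respectively.
5. A final team test has $\sum_tw_t\lambda_t^k\ge D/k^2$.

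For rules 3 and 4, watch up to lengths $B^{-2}$ and $B^{0.7}$, respectively. Use the family $FV^{i-1}$ at stage $i\ge1$, and $U^0$ at stage $0$.

Stop the recursion at depth $\lfloor0.9\log_{1000}k\rfloor$. At that depth, list the owners of each token when it is created. All thresholds are at least $R/k$. Each level multiplies weights and per-expert counts by at most $k^{O(k)}$, as assumed in Section 4.4.

### 4.7 Cost and list size

**Lemma 10** *The children are systems. The whole construction costs $O(R/C_*^2)+o(R)$ and lists at most $K/k$ experts in expectation.*

**Proof** Consider one copy. Call $z$ *heavy* if $\chi_z$ is ever positive. By soundness, the expected number of group trials whose $\Phi$ reaches one fifth of their level is at most $K^{0.9+o(1)}$. For any other trial, each run fires with probability at most $\delta/10$, independently given the permutation. Since $\delta d\ge k^2$, Chernoff's bound gives

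$$\mathbb E\,\#\{\text{heavy segments}\}\le K^{0.9+o(1)}.\tag{6}$$

At most $12\zeta\rho k^4K$ segments are labelled in expectation. The required bound on child tokens follows.

For small $\delta_0$, the loads of all children sum to at most $C\delta_0\rho\le10^{-30}\rho$. In particular, $\rho/D^2=O(R^{-2})$ at every node, so the runs of one copy cost $O(\zeta S)$. A price depends on only one copy at each level. Lemma 7 therefore gives $\mathbb E\sum_t\lambda_t^k\le k^3\zeta S\le\sqrt\zeta R$.

By soundness of $\lambda^k$, tests in the copy having total weight at most $W$ per round satisfy

$$\sum_{\text{tests}}\mathbb E\Phi\le W\sqrt\zeta R+K^{0.9+o(1)}R.\tag{7}$$

*Excess weights.* Let $w\le M=K^{o(1)}$ be a test of an owner $h$ of $z$. Suppose it is computed before the runs at position $i$, and vanishes once the cumulative price $\lambda^{i-1}$ exceeds $K^{0.01}R$. Let $\bar w=M-w$ on the awake rounds before that time. For every interval,

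$$-\operatorname{gain}_w(I)\le M(2Q_h^*+K^{0.01}R)+\Phi(\bar w),$$

where the last term uses the sound prices $\lambda^{i-1}$.

The factor $\chi_z$ is nondecreasing and at most $F$. So the negative of the total gain of $\chi_zw$ is at most $F\mathbf 1\{z\text{ heavy}\}$ times the same bound. Summing over $z$, and using (6), Lemma 6 and Cauchy–Schwarz, gives

$$-\mathbb E\sum_z\operatorname{gain}_{\chi_zw}([T])\le K^{0.96+o(1)}R.\tag{8}$$

Here $w$ may depend on $z$.

*The child's loss.* The loss of $V^0$ is at most $2J\zeta\rho S$. By (5) and (8), applying a factor increases it negligibly. By (7), each later deletion increases it by $O(FJ\zeta\rho\sqrt\zeta R)$, and the same bound covers the final change of prices. The final loss is at most $3J\zeta\rho S$. Hence the child is a system.

*Rule 1.* By (6), replacing $f$ by $f'$ changes the following sums of moments negligibly. In one team, two factors at the same position have expected product $1$ if their packs differ. Otherwise the expected product is at most $F^2$ in absolute value. Given their bundle, distinct segments share a pack with probability $1/G$.

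Omit the test's own factor. The calculation for (4) now gives mean length at most $1$ and variance at most

$$(1+F^2/G)^k(1+\eta F^2L_0/\zeta)^k-1\le G^{-0.9}.$$

Thus rule 1 affects an expected fraction $O(G^{-0.9}+kJB^{-1.4})$ of the labelled segments.

*Rule 2.* Excess parts, rounds deleted for their price, and stretching contribute negligibly. For the remaining deletions, consider a round at a fixed stage, before any deletions and with $f'$ in place of $f$. Write $X_v$ for the weight of a tagged item $v$, and $W=\sum_vX_v$. Then

$$\mathbb E\big[X_v(W-\mathbb EW)^2\big]\le(Ck/p)\,\bar W^2\,\mathbb EX_v.$$

To see this, expand the square over items $v',v''$. Terms in which two of the three arms coincide total at most $K^{1+o(1)}\mathbb EX_v$. Otherwise the three items have disjoint segments. The pack calculation then bounds the term by a constant times the product of the three means. By (5), the term vanishes unless the team of $v'$ meets one of the other two teams. Only a fraction $2k/p$ of teams do so.

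A deletion requires $|W-\mathbb EW|\ge\bar W$. So an expected fraction $O(k/p)$ of the length is deleted at each stage. By Markov's inequality, rule 2 lists at most $B^{O(1)}\zeta\rho K/p$ segments in expectation.

*Rules 3–5.* Firings at stage $0$ are negligible by soundness. At later stages the watched tests have total weight at most $B^{O(1)}\zeta\rho K$ per round, so (7) and Markov's inequality apply. For reversed signs, also use (8) and

$$\max_I\big(-\operatorname{gain}(I)\big)\le2\Phi-\operatorname{gain}([T]).$$

Rule 5 is bounded directly by the expected price. These rules list at most $B^{O(1)}\zeta^{3/2}\rho K$ segments in expectation.

*Totals.* One copy lists at most $\zeta\rho K/\sqrt G$ experts in expectation, and a node has $O(B_0^{1.2}/\zeta)$ copies. Step A lists negligibly many, by soundness. The loads at depth $j$ sum to at most $10^{-30j}$, so the leaves list $O(k^5k^{-9}K)$ experts. The total is at most $K/k$.

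Measure a node's cost in units of $\rho SKT/D^2$. By Lemma 8, its runs cost

$$O\Big(\sum_{s\ge0}2^{-0.8s}\ln(4^s/\delta_0)\Big)=O(1).$$

Step A costs $O(kB_0^{-0.2}\ln K)=o(1)$. Rules 3 and 4 cost $O(kB_0^{1.2}FJB^{-1.3}\ln K)=o(1)$. Prices have negligible cost. Summing over depths gives $O(SKT/R^2)+o(R)$, and (3) applies. ■

### 4.8 Ripe tokens are found

**Lemma 11** *Condition on the data, all tickets, and the run producing a system. Suppose a token is ripe at time $t^*$. With probability at least $3/4$, either its owners are listed by the end of round $t^*$, or the tickets are atypical for a test in the system's subtree.*

This conditioning is where we use that the adversary is oblivious.

**Proof** We use induction from the leaves, where the claim is immediate. Since Steps A and B are performed twice, it suffices to bound the failure probability of one performance by $1/2$. We ignore negligible probabilities and all rounds after $t^*$.

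Let $\Phi_z$ be the maximal interval gain of a segment meeting the token. Then $\sum_z\Phi_z\ge D$ and $\sum_z\mu(z)\le12$. Discard the segments with $\Phi_z<\mu(z)D/100$.

For each remaining $z$, split a maximizing interval into consecutive intervals $I'_z,I_z''$, each of gain at least $\Phi_z/3$. This is possible because one round contributes at most $K^{o(1)}$. Consider the gain $X$ of a group trial on $I_z'$, and of a team trial on $I''_z$. In both cases $\mathbb EX\ge\Phi_z/(3\mu(z))$.

Call a trial *wild* if $X>B_0D$ or its length exceeds $2$. Let $\sigma_z$ be the sum of $\mathbb E[X_+;\text{wild}]$ over the two kinds.

**Case 1: $\sum_z\mu(z)\sigma_z\ge D/100$.** We claim that, for some kind of trial and some scale of Step A,

$$\sum_z\mu(z)\,P\big(X\ge2^sD,\ \operatorname{len}\le2^{0.6(s+1)}\big)\ge2^{-1.1s}.\tag{9}$$

Suppose first that some $X$ has $\|X\|_2\ge\Gamma^4D$. Theorem 2(f), Hölder's inequality and $\mathbb EX\ge0$ give $\mathbb EX_+\ge\|X\|_2/(2\sqrt\Gamma)$. By the Paley–Zygmund inequality, $P(X\ge\Gamma^3D)\ge1/(16\Gamma)$. So (9) holds with $2^s=\Gamma^3$.

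Otherwise, values above $\Gamma^9D$ contribute at most $D/\Gamma$ to each expectation. A wild trial that fails either $X>B_0D$ or $\operatorname{len}\le(X/D)^{0.6}$ has length above $2$ and $X\le D(B_0+\operatorname{len}^{5/3})$. By (4), such trials contribute $o(D)$. If (9) failed at every scale, the remaining wild trials would contribute $O(B_0^{-0.1}D)$, contradicting the case assumption.

By (9), Step A lists the owners with probability at least $1-\exp(-2^{0.1s})=1-o(1)$.

**Case 2: $\sum_z\mu(z)\sigma_z<D/100$.** Call a remaining segment *good* if $\Phi_z\ge12\mu(z)\sigma_z$. Good segments have $\sum_z\Phi_z\ge0.76D$. For either kind of trial of a good segment, $\bar X=X_+\mathbf 1\{\text{not wild}\}$ lies in $[0,B_0D]$ and satisfies

$$\mathbb E\bar X\ge\frac{\Phi_z}{4\mu(z)}\ge\frac D{400}.\tag{10}$$

*Some good segment is flagged in time.* For group trials, put

$$\pi_s=\sum_{z\text{ good}}\mu(z)\,P(\bar X\ge2^sD/200).$$

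By (10), $\sum_{s\ge0}2^s\pi_s\ge13$. So $\pi_s\ge2^{-1.2s}$ at some scale of Step B.

A copy at that scale contains a labelled good segment with such a trial with probability at least $\zeta\pi_s-(12\zeta)^2$. Some copy therefore contains one with probability at least $1-e^{-9}$. With conditional probability at least $1-\delta_0$, run $0$ flags it by the end of $I'_z$. Then $H_z^0=1$ throughout $I_z''$.

*A good segment flagged in time is listed or becomes ripe.* Fix a good segment $z$ and its label. We show that this assertion fails with probability at most $B^{-0.05}$. Across all copies there are $O(B_0^{1.2})$ labelled good segments in expectation, so a union bound covers them all.

Apart from $z$'s bundle, its $J$ teams are disjoint. Consider another segment's label, restricted to each of two such disjoint parts. At most one restriction is nonempty, and each is nonempty with probability at most $\zeta$. Their maximal correlation is thus at most $2\zeta$. By Theorem 2(e), the average of $\bar X$ over the teams has variance at most $B_0^2D^2(1/J+2\zeta)$. By (10), this average is at least $D/500$, except with probability $O(B_0^2/J)$.

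We now follow the team tests' gains on $I_z''$ through the stages, assuming that $z$ is not listed. Its own factor changes nothing on $I_z''$.

At any other position $i$, condition on the labels and the earlier stages. Take a team whose current gain $a$ is nonnegative. Write $a=a_0+\sum_ga_g$, where $a_g$ comes from items meeting group $g$ at position $i$, and $a_0$ from items with no segment there. By rule 4, we may assume that all these terms are at most $2BD$. Since $a\ge0$, their absolute values are at most $2(Gd+1)BD$.

Let $a_{g,j}$ be the gain of the part $a_g$ after multiplication by the flags of run $j$. Let $\tilde a_{g,j}$ be its projection onto $[a_g-BD,\,BD]$, and put

$$\tilde a=a_0+\frac1\delta\sum_g\tilde a_{g,0}+\sum_{g\text{ chosen}}\Big(d\,a_g-\frac1\delta\sum_{j=1}^d\tilde a_{g,j}\Big).$$

All runs on a group have the same law, so $\mathbb E\tilde a=a$. Also $|\tilde a|\le G^3BD$. Unless rule 4 applies, the projections change nothing. By rule 3, the new gain after deletion is then at least $\tilde a-2D/k^2$.

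The teams use distinct bundles at position $i$, so their variables $\tilde a$ are independent. Their sum of positive parts, $Y=\sum\tilde a_+$, satisfies

$$\mathbb EY\ge\sum a_+,\qquad\operatorname{Var}Y\le G^3BD\,\mathbb EY.$$

As long as $\sum a_+\ge JD/1000$, Chebyshev's inequality gives $Y\ge(1-k^{-2})\sum a_+$, except with probability $O(k^4G^3B/J)\le B^{-0.09}$.

After all $k$ positions, the average positive gain is at least $D/600$. By rule 5, passing to the child's prices subtracts at most $D/k^2$. By rule 1, its tracks contain all these items. Since $\Phi$ is subadditive under cutting, $z$ is a ripe token of the child at time $t^*$.

Its owners include those of the original token. By induction, the total failure probability is at most $1/4+e^{-9}+\delta_0+o(1)<1/2$. ■

**Proof of Theorem 1.** The lower bound was proved in Section 4.1. For the upper bound, let $L^*$ be the total length of the root tracks of $h^*$, and let $D=R/100$. With the root's prices, put

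$$Z=Q_{h^*}(T)-\sum_t\lambda_t-D(1+L^*)-1.$$

Lemma 6 gives $\mathbb EZ_+\ge0.45R$.

Expert $h^*$ has at most $1+L^*$ root tokens. Up to and including the first time one of them is ripe,

$$Q_{h^*}(t)\le\sum_s\lambda_s+D(1+L^*)+1.$$

So if $Z>0$, such a time exists. If $h^*$ is listed by then, its subsequent gain on awake rounds is at least $Z$.

Let $\theta=T$ when $Z>0$ and $h^*$ is listed by that time, and let $\theta=0$ otherwise. By Lemma 11,

$$\mathbb E\sum_{t\le\theta}\mathbf 1\{h^*\text{ is awake and already listed}\}\,y_t(e_{h^*,t})\ge\tfrac34\mathbb EZ_+-\mathbb E[Z_+;\text{atypical}]\ge\frac R4.$$

The atypical term is negligible by Cauchy–Schwarz, because $Z_+\le\max_hQ_h^*$.

On the other hand, Lemma 10 lets us apply Lemma 5 with $m=K/k$ and $\beta=1/C_*$. It bounds the same expectation by $O(R/C_*)+o(R)$. This is a contradiction when $C_*$ is large. ■

## 5. Discussion

Against an oblivious adversary, the regret changes character near $N=K\ln K$. Once $N/K\ge(\ln K)^{1+\Omega(1)}$, it has the same order as against an adaptive adversary. For $N\le K\ln K$, it is $O(\sqrt{KT}\,\ell^{1/4})$ at every horizon.

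Theorem 1 leaves a factor of at most $O((\ln\ell)^{1/4})$ when $\Delta=o(\sqrt\ell)$, and its lower bound does not cover $T<K\ell^2$. We expect the upper bound to have the correct order for long horizons. Its proof relies on a least favourable prior and has very large constants, so an explicit and efficient forecaster with this regret remains to be found.
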